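# Transit Equilibrium with Random Bus Loads: Conditions for Unique Route Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the transit equilibrium model of Wu, Florian and Marcotte, random headways determine the arc-hyperpath incidence matrix, but congestion is evaluated at mean flows. We study the equilibrium obtained when each passenger pays for the load of the bus actually boarded. Buses are dispatched by independent Poisson processes and have no hard capacity, and each pair of wait and in-vehicle costs is strictly monotone. We prove that if no line is attractive twice along a path, then the flow on every sequence of lines is unique. This is false for mean flows. If running times can take all sufficiently large values and transfer walks are fixed, then the flow on every stop-by-stop itinerary is unique, with no condition on repeated lines, and we describe the equilibrium set exactly. Uniqueness has a computational price. With linear costs and a single boarding stop served by $n+1$ lines, the equilibrium can use $2^n$ hyperpaths, and finding a shortest hyperpath is NP-hard.

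**Keywords:** transit assignment, hyperpath, variational inequality, route flow uniqueness, Poisson process, common lines.

## 1 Introduction

We examine which passenger flows are determined by equilibrium on a congested transit network. A planner often needs more than line loads. The design of a transfer station, for instance, depends on how many passengers change from one given line to another.

Frequency-based assignment rests on the attractive sets of Chriqui and Robillard (1975), the strategies of Spiess and Florian (1989) and the hyperpaths of Nguyen and Pallottino (1988). Wu, Florian and Marcotte (1991), hereafter WFM, added interacting costs on wait and in-vehicle arcs. Their hyperpath cost has the form
$$S(h)=c+\delta^t s(\delta h),$$
where $\delta$ is the arc-hyperpath incidence matrix. For strictly monotone $s$ they prove uniqueness of the arc flows and of the total waiting time. They emphasize that their strong monotonicity assumption concerns arcs and not hyperpaths. Indeed $S$ is constant along the kernel of $\delta$, and transfer volumes need not be unique.

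The entries of $\delta$ are fractional because $\delta$ is the mean of a random matrix $\Delta$, which describes individual buses. The model thus averages over buses before it applies the cost. We ask how much of the indeterminacy survives if the order is reversed, that is, if the cost is
$$\hat S(h)=c+E[\Delta^t s(\Delta h)].$$
This is the expected cost of a passenger whose discomfort depends on the bus boarded.

Several later models refine the treatment of congestion. Cominetti and Correa (2001) and Cepeda, Cominetti and Florian (2006) use effective frequencies that depend on mean flows. Jiang and Szeto (2016) include variances of travel costs. Closest to our setting, Teklu, Watling and Connors (2007) load individual, randomly arriving vehicles in a day-to-day Markov process and prove that process regular. Expected costs of random flows appear in road assignment in Watling (2002). Unique route flows are usually obtained by adding an entropy rule (Rossi, McNeil and Hendrickson, 1989) or perception errors (Nguyen, Pallottino and Gendreau, 1998). We know of no earlier result that derives them from Wardrop's conditions and random headways.

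The idea that fluctuations of link loads identify more than their means comes from network tomography (Vardi, 1996). There the route flows themselves fluctuate. Here they are constant, and the fluctuations come from buses shared by many routes. Passengers who meet on a bus continue in platoons, so later loads retain a trace of earlier rides.

Our results are of two kinds.

1. **Uniqueness.** Assume Poisson dispatching, no hard capacities and strictly monotone costs. Line-sequence flows are unique if no line is attractive twice along a path (Theorem 3.2.1). Itinerary flows are unique if running times can take all large values and transfer walks are fixed (Theorem 3.3.1).
2. **Its price.** At a single stop with linear costs, the equilibrium can require exponentially many hyperpaths (Theorem 5.2.1), and the shortest hyperpath problem is NP-hard (Theorem 5.3.1).

The model is set up in Section 2, and the uniqueness theorems are proved in Section 3. Section 4 checks their monotonicity hypothesis for the WFM costs and computes the effect of transfers on crowding. Section 5 treats the single stop, and Section 6 concludes. Two probabilistic facts are proved in Appendix A.

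## 2 Notation and Formulation

### 2.1 Network, hyperpaths and buses

The general network $G=(N,A)$ has centroids, stops, and a line node for each stop of each line. A line visits a stop at most once. In-vehicle arcs join consecutive line nodes. Wait arcs lead from stops to line nodes other than the last, and alight arcs lead back to the stops. Walk arcs join stops and centroids.

A *segment* $e=(a,b)$ consists of a wait arc $a$ and the in-vehicle arc $b$ that follows it. Line $\ell$ has frequency $f_\ell>0$. We write $f_e$ for the frequency of the line of $e$, and $f(C)=\sum_{\ell\in C}f_\ell$.

A *hyperpath* is an acyclic union of paths from an origin to a destination, both of which are centroids or stops. At each node except the destination it has either one outgoing arc that is not a wait arc, or a nonempty set of wait arcs. The lines of these wait arcs form the *attractive set*. An *initial path* is a path of the hyperpath that begins at the origin. A hyperpath branches only at wait arcs, so an initial path is determined by its last arc and the sequence of lines boarded.

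Each origin-destination pair $i$ has a demand $g_i$ and a given nonempty set $K_i$ of hyperpaths. Let $K=\bigcup_iK_i$ and
$$\Omega=\Big\{h\ge0:\ \sum_{k\in K_i}h_k=g_i\ \text{ for all } i\Big\}.$$

The following assumptions hold throughout.

- **(A1)** The buses of line $\ell$ are dispatched by a Poisson process of rate $f_\ell$ on $\mathbb R$. Different lines are independent.
- **(A2)** Running times on an in-vehicle arc $b$ have a law $F_b$ on $(0,\infty)$ with finite moments of all orders. They are independent of each other and of the dispatch times. Constant running times are allowed. Buses do not dwell and may overtake.
- **(A3)** Passengers of hyperpath $k$ form a fluid that leaves the origin at constant rate $h_k$. Walking and alighting times are constant. A passenger boards the first attractive bus that passes strictly after the passenger reaches the stop. As in WFM, congestion raises costs but does not prevent boarding.

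By the displacement theorem, line $\ell$ passes each of its stops according to a Poisson process of rate $f_\ell$. For this and other standard facts on Poisson processes, see Last and Penrose (2017).

A hyperpath is *simple* if, along each of its paths, no line belongs to two attractive sets. Consider an initial path of a simple hyperpath, with attractive sets $C_1,\dots,C_n$ and boarded lines $\ell_1,\dots,\ell_n$. Whether and when its $j$th boarding stop is reached along this path depends only on the lines in $C_1\cup\dots\cup C_{j-1}$. These are independent of the lines in $C_j$. Hence the mean wait at that stop is $1/f(C_j)$, and the path is followed with probability
$$\prod_{j=1}^n f_{\ell_j}/f(C_j).\tag{1}$$
For simple hyperpaths, the WFM formulas for exponential headways are therefore exact.

### 2.2 The random incidence matrix and the costs

Let $a$ be a wait or in-vehicle arc of segment $e$, and fix a bus of its line. Let $X_{ak}$ be the Lebesgue measure of the set of starting times at which a passenger of $k$ would use $a$ with this bus. Put
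$$\Delta_{ak}=f_eX_{ak}.$$
The load of the bus on $a$ is $\sum_kX_{ak}h_k$, and $\sum_k\Delta_{ak}h_k$ is the same load expressed as a flow rate. Let $\Delta_e$ be the $2\times|K|$ matrix formed by the two rows of segment $e$. For $h\ge0$, the vector $\Delta_eh$ lies in the cone $D=\{(v_a,v_b):0\le v_a\le v_b\}$.

For a quantity $\psi$ attached to a bus and invariant under time shifts, the average over buses is
$$E_e[\psi]=\frac1{f_e}\,E\sum_{\text{buses entering } e \text{ during } [0,1)}\psi .$$
By Appendix A, $\Delta_e$ has finite moments of all orders, and $\delta_{ak}=E_e[\Delta_{ak}]$ is the probability that a passenger of $k$ uses $a$.

Each segment has a congestion cost $s_e=(s_a,s_b):D\to\mathbb R_+^2$, continuous and of polynomial growth. The WFM choice is
$$s_a=\alpha_2\Big[\frac{(1-\beta_2)v_a+\beta_2v_b}{Q_e}\Big]^\rho,\qquad s_b=\beta_3\Big[\frac{v_b+(\gamma_3-1)v_a}{Q_e}\Big]^\rho,\tag{2}$$
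with positive parameters and a nominal capacity $Q_e$ per unit of time.

Let $c_k$ be the expected flow-independent cost of $k$. It covers walking, alighting, running time and waiting for a bus. By Proposition A.2, the vector of expected hyperpath costs is
$$\hat S(h)=c+\sum_eE_e\big[\Delta_e^t\,s_e(\Delta_eh)\big].\tag{3}$$
Replacing $\Delta_e$ by its mean gives the *mean-flow model* of WFM.

### 2.3 Equilibrium

A flow $h^*\in\Omega$ is an *equilibrium* if it uses only hyperpaths of least expected cost, or equivalently if
$$\hat S(h^*)^t(h-h^*)\ge0\quad\text{for all }h\in\Omega.\tag{4}$$
We use the following monotonicity hypothesis, which Section 4.1 examines for the costs (2).

- **(M)** For every segment, $[s_e(v)-s_e(v')]^t(v-v')>0$ for all distinct $v,v'\in D$.

The changes of flow that affect no bus form the space
$$\mathcal N=\{z\in\mathbb R^K:\ \text{almost surely, }\Delta_ez=0\text{ for every segment and every bus}\}.$$

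**Theorem 2.3.1** *An equilibrium $h^*$ exists. Under (M), the set of equilibria is*
$$\{h\in\Omega:\ h-h^*\in\mathcal N,\ \ c^th=c^th^*\}.$$

**Proof.** By dominated convergence, $\hat S$ is continuous on the compact convex set $\Omega$. Hence (4) has a solution.

If $h$ is another solution, adding the two variational inequalities gives
$$\sum_eE_e\Big[\big(s_e(\Delta_eh)-s_e(\Delta_eh^*)\big)^t\Delta_e(h-h^*)\Big]\le0.$$
By (M), almost surely $\Delta_e(h-h^*)=0$ for all buses entering $e$ during $[0,1)$. Stationarity extends this to all buses, so $h-h^*\in\mathcal N$.

Now take any $h\in\Omega$ with $h-h^*\in\mathcal N$. Then $\hat S(h)=\hat S(h^*)$ and $\hat S(h^*)^t(h-h^*)=c^t(h-h^*)$. Thus $h$ solves (4) exactly when the last quantity vanishes. □

**Example.** The mean-flow model does not determine transfers, even for one origin-destination pair. Lines 1 and 2 run from the origin to a transfer stop, and lines 3 and 4 run from there to the destination. All frequencies are 1, the running times are $1,3,1,3$, and the demand is 2. The congestion cost of a ride equals the flow on its line.

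For $\lambda\in[0,1]$, put flow $\lambda$ on each of the hyperpaths $(\{1\},\{3\})$ and $(\{1,2\},\{3,4\})$. Put flow $1-\lambda$ on each of $(\{1\},\{3,4\})$ and $(\{1,2\},\{3\})$. The line flows are $3/2,1/2,3/2,1/2$. At either stop, accepting the fast line or both lines costs $7/2$, while accepting only the slow line costs $9/2$. Every $\lambda$ therefore gives a mean-flow equilibrium, and the flow from line 2 to line 4 is $\lambda/4$.

## 3 Uniqueness of Route Flows

### 3.1 A general interruption argument

We must show that $\mathcal N$ is small. After a long interruption of service, nearly all passengers in the network are waiting at their first stop. The next few buses then move the passengers of each hyperpath as one block.

**Proposition 3.1.1** *Let $z\in\mathcal N$, let $a$ be a wait or in-vehicle arc, let $\chi\in\{0,1\}^K$ and let $H>0$. Suppose that for every $T>2H$ there is an event $B_T$ of positive probability, determined by the buses dispatched after time 0, with the following property. If $B_T$ occurs and all earlier buses have finished by time 0, then some bus enters the segment of $a$ during $[T,T+H]$, and a passenger of $k$ who starts in $[H,T-H]$ uses $a$ with this bus exactly when $\chi_k=1$. Then $\chi^tz=0$.*

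**Proof.** The number of earlier buses still running at time 0 is Poisson with finite mean, so it is zero with positive probability. By Proposition A.1, there is therefore an $M$ such that the following event $B_0$ has positive probability: by time 0, all earlier buses have finished and all passengers who started before $-M$ have arrived.

The event $B_0$ is determined by the buses dispatched before time 0, so $P(B_0\cap B_T)>0$. On this intersection, the bus in the statement satisfies
$$X_{ak}=(T-2H)\chi_k+\xi_k,\qquad 0\le\xi_k\le M+3H,$$
because any other starting time that contributes lies in $[-M,H)\cup(T-H,T+H]$. Almost surely $\sum_kX_{ak}z_k=0$ for every bus. Hence
$$(T-2H)\,|\chi^tz|\le(M+3H)\|z\|_1.$$
Letting $T\to\infty$ proves the claim. □

### 3.2 Line sequences

A *record* is a finite sequence $\sigma=(C_1,\ell_1)\cdots(C_n,\ell_n)$, where $C_j$ is a set of lines and $\ell_j\in C_j$. It is *admissible* if $C_{j+1}\not\subseteq C_j$ for all $j<n$. The attractive sets and boarded lines of an initial path form its record. For a simple hyperpath this record is admissible.

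Regard the lines as letters. A record $\sigma$ *accepts* a word $\omega$ if
$$\omega=u_1\ell_1u_2\ell_2\cdots u_n\ell_n,$$
where each $u_j$ is a possibly empty word with no letter in $C_j$. The empty record accepts only the empty word. Let $\chi_\sigma(\omega)$ be 1 if $\sigma$ accepts $\omega$, and 0 otherwise.

**Proposition 3.2.1** *The functions $\chi_\sigma$ of the admissible records are linearly independent.*

**Proof.** Let $V$ be the vector space whose basis is the set of admissible records, and extend $\sigma\mapsto\chi_\sigma$ linearly to $V$. For a letter $x$, define a linear map $R_x$ that sends the empty record to 0 and acts on $\sigma=(C,\ell)\sigma'$ by
$$R_x\sigma=\begin{cases}\sigma&\text{if }x\notin C,\\ \sigma'&\text{if }x=\ell,\\ 0&\text{otherwise.}\end{cases}$$
Then $\chi_{R_xv}(\omega)=\chi_v(x\omega)$. So every $R_x$ preserves the kernel of $v\mapsto\chi_v$.

Suppose that this kernel is nonzero. Choose $v\ne0$ in it so that the greatest length $n$ of a record occurring in $v$ is as small as possible. Since the empty record accepts a word, $n\ge1$. Among the records of length $n$ in $v$, choose $(C,\ell)\sigma'$ with $C$ minimal under inclusion.

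Let $R$ be the product, in any order, of the maps $R_x$ with $x\notin C$. It fixes each nonempty record whose first set is contained in $C$. It sends every other nonempty record to 0 or to a shorter record. Hence $v'=R^nv$ has two properties:

1. every nonempty record in $v'$ has its first set contained in $C$;
2. the terms of length $n$ in $v'$ are exactly the terms of length $n$ in $v$ whose first set equals $C$.

By property 2, all records in $R_\ell v'$ have length less than $n$. We compute the coefficient of $\sigma'$ in $R_\ell v'$. A record that $R_\ell$ maps to $\sigma'$ is either some $(C',\ell)\sigma'$, or $\sigma'$ itself with $\sigma'$ nonempty. By property 2, the first kind occurs in $v'$ only for $C'=C$. By property 1 and the admissibility of $(C,\ell)\sigma'$, the second kind does not occur.

The coefficient is therefore that of $(C,\ell)\sigma'$ in $v$, which is nonzero. So $R_\ell v'$ is a nonzero element of the kernel, contrary to the choice of $n$. □

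For a wait arc $a$ and a record $\sigma$, let $z(a,\sigma)$ be the sum of $z_k$ over the hyperpaths that have an initial path ending with $a$ and having record $\sigma$.

**Theorem 3.2.1 (Line sequences)** *Assume (M), and let all hyperpaths in $K$ be simple. Then each number $h(a,\sigma)$ is the same at all equilibria $h$. In particular, the following are unique:*

1. *the flow of passengers who ride exactly the lines $\ell_1,\dots,\ell_n$ in this order, for every nonempty sequence of lines;*
2. *the flow that boards a given line at a given stop after a ride on another given line;*
3. *the total time spent waiting for buses at each stop.*

**Proof.** By Theorem 2.3.1, it suffices for the first assertion to show that $z(a,\sigma)=0$ for $z\in\mathcal N$.

Choose $\theta$ larger than the sum of all walking and alighting times, and such that each line can be run from end to end within time $\theta$ with positive probability. Fix $a$ and a word $\omega=x_1\cdots x_m$ whose last letter is the line of $a$. Put $H=3(m+1)\theta$.

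Let $B_T$ be the event that exactly $m$ buses are dispatched during $(0,T+H]$, and that the $j$th belongs to line $x_j$, leaves during $(T+3j\theta,\,T+(3j+1)\theta)$ and runs for at most $\theta$. This event has positive probability.

Suppose that $B_T$ occurs and no earlier bus is running at time 0. A passenger who starts in $[H,T-H]$ completes the first walk before time $T$. After each ride, the passenger completes the next walk before the next bus is dispatched. Since the hyperpath is simple, no bus is boarded twice. The passenger therefore uses $a$ with the last bus exactly when the hyperpath has an initial path that ends with $a$ and whose record accepts $\omega$. There is at most one such path.

Proposition 3.1.1 now gives
$$\sum_\sigma z(a,\sigma)\,\chi_\sigma(\omega)=0.$$
For words that do not end with the line of $a$, every term of this sum is zero. The identity thus holds for all words, and Proposition 3.2.1 gives $z(a,\sigma)=0$.

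By (1), the flow that boards at $a$ with record $\sigma$ is $h(a,\sigma)\prod_jf_{\ell_j}/f(C_j)$, so it is unique. Sums of these flows give item 2. They also give the flow whose journey begins with $\ell_1,\dots,\ell_n$, and subtracting the flows that board a further line gives item 1. Weighting by $1/f(C_n)$ and summing over the records and wait arcs of a stop gives item 3. □

### 3.3 Itineraries

A *ride* $(p,C,\ell,q)$ specifies a boarding stop $p$, an attractive set $C$, a line $\ell\in C$ and an alighting stop $q$. The *itinerary* of an origin-destination path in a hyperpath is its sequence of rides. For a nonempty itinerary $r$, put $\Lambda_{rk}=1$ if some path of $k$ has itinerary $r$, and $\Lambda_{rk}=0$ otherwise. The vector $\Lambda h$ is analogous to the sequence form of a mixed strategy (von Stengel, 1996).

With constant running times, bus loads need not determine $\Lambda h$. Let a line visit stops 1, 2, 3, 4, and let $k_{pq}$ be the hyperpath that waits for this line alone and rides from $p$ to $q$. Every nonzero $X_{ak}$ equals the headway ahead of the bus. Moving equal flows from $k_{14}$ and $k_{23}$ to $k_{13}$ and $k_{24}$ therefore changes no load. Suitably random running times remove this ambiguity.

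**Theorem 3.3.1 (Itineraries)** *Assume that the support of every $F_b$ contains a half-line, and that all hyperpaths prescribe the same walk between any two given consecutive rides. The hyperpaths need not be simple. Then*
$$\mathcal N=\ker\Lambda.$$
*If (M) also holds, the equilibria form the set $\{h\in\Omega:\Lambda h=\Lambda h^*,\ c^th=c^th^*\}$, and the flow on every nonempty itinerary is unique.*

Gamma and lognormal running times satisfy the hypothesis, however small their positive variance.

**Proof.** A *partial itinerary* $\pi$ consists of rides $(p_m,C_m,\ell_m,q_m)$ for $m<n$, a last boarding $(p_n,C_n,\ell_n)$, and an in-vehicle arc $b$ of $\ell_n$ that begins at or after $p_n$. A hyperpath *contains* $\pi$ if it has an initial path that makes these rides and this boarding, and then stays on board up to its last arc $b$. Let $z(\pi)$ be the sum of $z_k$ over the hyperpaths containing $\pi$. In Steps 1–3, let $z\in\mathcal N$.

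*Step 1: buses can be moved one stop at a time.* A *program* consists of finitely many buses, each with a line and a starting stop, and a finite sequence of moves. A move takes one bus through one stop, where passengers alight and board. The first move of a bus takes it through its starting stop, and its later moves take it through the following stops.

Choose $\theta$ larger than the sum of all walking and alighting times, and such that all supports contain $[\theta,\infty)$. Given a program, let $B_T$ be the event that:

- each bus of the program whose starting stop is not the first of its line passes all the earlier stops during $(0,H)$;
- the $j$th move occurs during $(T+2j\theta,\,T+(2j+1)\theta)$, where a move through the first stop of a line is a dispatch;
- these buses pass no other stop up to time $T+H$, and no other bus is dispatched during $(0,T+H]$.

Take $H$ large, depending only on the program and $\theta$. For every $T>2H$, the timing conditions are then open conditions satisfied by a timetable whose running times all exceed $\theta$. Hence $P(B_T)>0$.

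Suppose that $B_T$ occurs and no earlier bus is running at time 0. No bus passes a stop between time $H$ and the first move. So the passengers of $k$ who start in $[H,T-H]$ all complete their first walk and then travel together. They complete every later walk between two consecutive moves. If the last move sends a bus onto $b$, Proposition 3.1.1 gives
$$\sum\{z_k:\ \text{these passengers of }k\text{ are on that bus at the end}\}=0.\tag{5}$$

*Step 2: $z(\pi)=0$ for every $\pi$.* To *sweep* a wait arc means to send a new bus of its line through its stop and never move that bus again. All passengers for whom the arc is currently attractive board this bus and remain on it until the program ends.

Given $\pi$, perform the following stage for $m=1,\dots,n$.

1. Sweep all wait arcs except those of the lines in $C_m$ at $p_m$.
2. Move a new bus of line $\ell_m$, the *carrier*, through the stops from $p_m$ to $q_m$. For $m=n$, stop as soon as it enters $b$. Between consecutive moves of the carrier, sweep all wait arcs.

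Consider the passengers of Step 1. They can board the $m$th carrier only at $p_m$, because none of them is waiting at its later moves. They board it exactly when they begin stage $m$ waiting at $p_m$ with an attractive set $C'_m$ such that $\ell_m\in C'_m\subseteq C_m$. For $m<n$, a complete sweep precedes the last move of the carrier. So the only ones waiting when stage $m+1$ begins have just left that carrier at $q_m$.

Equation (5) therefore reads $\sum_{\pi'}z(\pi')=0$. Here $\pi'$ has the same stops, lines and last arc as $\pi$, and its attractive sets satisfy $\ell_m\in C'_m\subseteq C_m$. Induction on $\sum_m|C_m|$ gives $z(\pi)=0$.

*Step 3: $\Lambda z=0$.* Let $r$ be an itinerary, and let $\pi$ be the partial itinerary that ends with its last in-vehicle arc. A hyperpath containing $\pi$ continues in exactly one of three ways.

- It stays on board. It then contains the extension $\pi^+$ of $\pi$ by the next in-vehicle arc.
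- It alights and next waits at a stop $p$ with attractive set $C$. Fix one line of $C$. The hyperpath then contains the extension $\pi_{p,C}$ that boards this line and rides one arc.
- It alights and walks to the destination. Then $\Lambda_{rk}=1$.

In each case the stated conclusion also characterizes the case. Therefore
$$(\Lambda z)_r=z(\pi)-z(\pi^+)-\sum_{p,C}z(\pi_{p,C})=0,$$
where the term $z(\pi^+)$ is absent at the end of a line.

*Step 4: the converse.* Let $\Lambda z=0$, and let $\pi$ have $n$ boardings. Continue $\pi$ within a hyperpath by choosing a line uniformly from each later attractive set. The probabilities of the resulting itineraries sum to 1, so
$$\mathbf 1[k\text{ contains }\pi]=\sum_{r\text{ extending }\pi}\Lambda_{rk}\prod_{m>n}|C_m(r)|^{-1}.$$
Thus $z(\pi)=0$ for every $\pi$.

For a given bus, let $X_\pi$ be the measure of the starting times that lead along $\pi$ onto that bus. It is the same for all hyperpaths containing $\pi$, since their transfer walks agree and the first walk only translates the starting times. Hence $\sum_kX_{bk}z_k=\sum_\pi z(\pi)X_\pi=0$, where $\pi$ ranges over the partial itineraries ending with $b$. For the wait arc preceding $b$, restrict the sum to those whose last boarding uses that arc. Thus $z\in\mathcal N$.

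The description of the equilibria now follows from Theorem 2.3.1. By stationarity and the agreement of transfer walks, the probability of following $r$ is the same for all $k$ with $\Lambda_{rk}=1$. The flow on $r$ is this probability times $(\Lambda h)_r$, so it is unique. □

If every trip begins by boarding at its origin and ends by alighting at its destination, then the itinerary determines the whole path. In that case, the hypotheses of the theorem give unique path flows for every origin-destination pair.

## 4 Structural Analysis of the Costs

### 4.1 Monotonicity and the projection method

WFM analyse the monotonicity of (2) for $\rho=1$. The following condition covers all $\rho\ge1$.

**Proposition 4.1.1** *In (2), let $\rho\ge1$, $\beta_2<1$ and $\beta_2\gamma_3<1$. Put*
$$\mu_\pm=\beta_2^{-2}\big(\sqrt{1-\beta_2}\pm\sqrt{1-\beta_2\gamma_3}\big)^2,$$
*and suppose that*
$$\mu_-<\frac{\alpha_2}{\beta_3}\beta_2^{\rho-1},\qquad \frac{\alpha_2}{\beta_3}\gamma_3^{1-\rho}<\mu_+.\tag{6}$$
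*Then (M) holds. Moreover, $\hat S$ is co-coercive: for some $\nu>0$ and all $h,h'\in\Omega$,*
$$[\hat S(h)-\hat S(h')]^t(h-h')\ge\nu\|\hat S(h)-\hat S(h')\|^2.$$

**Proof.** Put $x=v_a$ and $y=v_b-v_a$. At a nonzero point of $D$, the Jacobian $J$ of $s_e$ is a positive multiple of a matrix that depends only, and continuously, on
$$\mu=\frac{\alpha_2}{\beta_3}\Big(\frac{x+\beta_2y}{\gamma_3x+y}\Big)^{\rho-1}.$$
On the vector $(\xi,\xi+\eta)$, the quadratic form of that matrix is
$$(\mu+\gamma_3)\xi^2+(\mu\beta_2+\gamma_3+1)\xi\eta+\eta^2.$$
Its discriminant is $\beta_2^2(\mu-\mu_-)(\mu-\mu_+)$. The ratio in the definition of $\mu$ lies in $[\beta_2,1/\gamma_3]$. By (6), $\mu$ stays in a compact subinterval of $(\mu_-,\mu_+)$. Hence $J$ is positive definite on $D\setminus\{0\}$, which gives (M).

Compactness also gives a constant $\kappa$ such that, throughout $D$,
$$|p^tJq|\le\kappa\,(p^tJp)^{1/2}(q^tJq)^{1/2}\quad\text{for all }p,q.\tag{7}$$
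Now $\hat S(h)-\hat S(h')=M(h-h')$, where
$$M=\int_0^1\sum_eE_e\big[\Delta_e^t\,\nabla s_e\big(\Delta_e(h'+\tau(h-h'))\big)\,\Delta_e\big]\,d\tau .$$
The moment bounds give $\|M\|\le L$ for a constant $L>0$. By the Cauchy–Schwarz inequality, $M$ also satisfies (7). Taking $p=Mq$ yields $\|Mq\|^2\le\kappa^2L\,q^tMq$. □

The WFM experiments use $\alpha_2=\beta_3=1$, $\beta_2=1/2$ and $\gamma_3=3/2$. Then $\mu_\pm=(\sqrt2\pm1)^2$, and (6) becomes
$$\rho<1+2\log_2(1+\sqrt2)\approx3.54.$$
This covers their three values $\rho=1,2,3$.

For a solvable variational inequality whose mapping is co-coercive with modulus $\nu$, the projection method converges for every step $0<\alpha<2\nu$ (Facchinei and Pang, 2003, Chapter 12; see also Marcotte and Wu, 1995). Under the hypotheses of the proposition, the iteration $h\leftarrow\mathrm{Proj}_\Omega(h-\alpha\hat S(h))$, with exact evaluations of $\hat S$, therefore converges to an equilibrium.

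### 4.2 The effect of transfers

Long headways collect more passengers, so passengers see more than the mean load. This is the size bias familiar from waiting times (Osuna and Newell, 1972). Transfers compound it, so a single constant factor in the costs cannot account for it.

**Proposition 4.2.1** *Let hyperpath $k$ ride $n$ distinct lines of equal frequency in succession, each being the only attractive line, and let running times be constant. On each in-vehicle arc $b$ of the last ride, $\delta_{bk}=1$ and*
$$E_e[\Delta_{bk}^2]=4n\binom{2n}{n}4^{-n}\sim4\sqrt{n/\pi}.$$

**Proof.** Every passenger of $k$ uses $b$, so $\delta_{bk}=1$. Scale the frequency to 1. By Proposition A.2 and stationarity, $E_e[\Delta_{bk}^2]=2\int_0^\infty P_n(x)\,dx$, where $P_n(x)$ is the probability that two passengers who start $x$ apart share their $n$th bus.

Suppose that the two reach the $j$th boarding stop with a gap $x_j>0$. The leader waits an exponential time $U_j$. If $U_j>x_j$, they board together and stay together. Otherwise the follower waits an independent exponential time $U'_j$, and the next gap is $x_j-U_j+U'_j$. Consequently
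$$P_n(x)=P\Big(x<U_1+\max_{0\le j<n}Z_j\Big),\qquad Z_j=\sum_{i=1}^j(U_{i+1}-U'_i),$$
where all the exponentials are independent.

The formula of Kac (1954) for a random walk with integrable steps states that $E\max_{0\le j<n}Z_j=\sum_{j=1}^{n-1}E[Z_j^+]/j$. Here $Z_j$ is a difference of two independent Gamma$(j)$ variables. It therefore has the law of $\Gamma(2B-1)$, with $\Gamma$ and $B$ independent, of laws Gamma$(2j)$ and Beta$(j,j)$. Direct integration gives $E|2B-1|=\binom{2j}{j}4^{-j}$, so $E[Z_j^+]=j\binom{2j}{j}4^{-j}$. Finally,
$$\int_0^\infty P_n(x)\,dx=\sum_{j=0}^{n-1}\binom{2j}{j}4^{-j}=2n\binom{2n}{n}4^{-n},$$
where the last equality follows by induction. □

With linear costs and no other traffic, the congestion cost of the first three rides is thus $2$, $3$ and $15/4$ times its mean-flow value.

## 5 The Single Stop and Its Computational Difficulty

### 5.1 An explicit cost

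Let lines $0,1,\dots,n$ run directly from the origin stop to the destination, with constant running times $t_0,\dots,t_n$. Time is charged at unit rate, and alighting is free. The hyperpaths are all the nonempty sets $C$ of lines.

We use (2) with $\rho=1$, the WFM parameter values above, and $Q_e=(\alpha_2+\beta_3\gamma_3)f_e$. The congestion cost of a ride then equals the load of the bus. Each record $(C,\ell)$ belongs to exactly one hyperpath. By Theorem 3.2.1, the equilibrium vector $h$ itself is therefore unique.

**Proposition 5.1.1** *Write $f_\cap=f(C\cap C')$ and $f_\cup=f(C\cup C')$. Then*
$$f(C)\,\hat S_C(h)=1+\sum_{\ell\in C}f_\ell t_\ell+\sum_{C'}\frac{h_{C'}}{f(C')}\Big(f_\cap+\frac{f_\cap^2}{f_\cup}\Big).\tag{8}$$

**Proof.** Under the average over the buses of any line, the times since the previous bus of each line are independent exponentials, by the Mecke formula. Let $T_C$ be their minimum over $C$. A bus of line $\ell$ carries $\sum_{C'\ni\ell}h_{C'}T_{C'}$ passengers. By (3), the congestion cost of $C$ is $\sum_{C'}h_{C'}f_\cap E[T_CT_{C'}]$.

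For $x<y$ we have $P(T_C>x,\,T_{C'}>y)=e^{-f_\cup x-f(C')(y-x)}$. Integrating over this region and the symmetric one gives
$$E[T_CT_{C'}]=\frac1{f_\cup}\Big(\frac1{f(C)}+\frac1{f(C')}\Big)=\frac{1+f_\cap/f_\cup}{f(C)f(C')}.$$
Adding the waiting and running costs gives (8). □

The pair $(T_C,T_{C'})$ has the law of Marshall and Olkin (1967), and $f_\cap/f_\cup$ is the weighted Jaccard index. Uniqueness at a single stop thus reflects the positive definiteness of the Jaccard matrix, proved in the unweighted case by Bouchard, Jousselme and Doré (2013). The mean-flow cost is (8) without the term $f_\cap^2/f_\cup$.

From now on let $f_0=1$ and $f_1=\dots=f_n=\varphi$. For $x\in\{0,1\}^n$, put $C(x)=\{0\}\cup\{j:x_j=1\}$ and $|x|=\sum_jx_j$. For the pair $C(x),C(y)$,
$$f_\cap=1+\varphi\sum_jx_jy_j,\qquad f_\cup=1+\varphi|y|+\varphi\sum_jx_j(1-y_j).\tag{9}$$
Every set that omits line 0 costs at least
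$$\frac1{n\varphi}+\min_{j\ge1}t_j.\tag{10}$$

### 5.2 The number of hyperpaths

In the mean-flow model, some equilibrium uses at most $n+1$ hyperpaths. To see this, take a basic solution of the $n+1$ line-flow equations on the support of any equilibrium.

**Theorem 5.2.1** *For every $n\ge1$ there is an instance of Section 5.1 with $n+1$ lines whose unique equilibrium uses exactly the $2^n$ attractive sets that contain line 0.*

**Proof.** We look for flows $h_{C(y)}=w_{|y|}f(C(y))$ with $w_0,\dots,w_n>0$. The function
$$G(x)=\sum_yw_{|y|}\,f_\cap^2/f_\cup$$
is symmetric in the coordinates of $x$. It is therefore affine in $|x|$ if its mixed differences
$$G_i=\sum_{x\text{ supported in }\{1,\dots,i\}}(-1)^{i-|x|}G(x)$$
vanish for $i=2,\dots,n$.

Suppose that $y$ has $m$ ones among its first $i$ coordinates. By (9), $f_\cap$ and $f_\cup$ depend on disjoint sets of coordinates of $x$. The mixed difference of $f_\cap^2/f_\cup$ therefore factors, and equals
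$$a_m\,\frac{(-\varphi)^{i-m}(i-m)!}{\prod_{j=0}^{i-m}(1+\varphi|y|+\varphi j)},$$
where $a_0=1$, $a_1=2\varphi+\varphi^2$, $a_2=2\varphi^2$, and $a_m=0$ for $m\ge3$. Thus $\varphi^{-i}G_i$ is a linear form in $w$ whose coefficients extend continuously to $\varphi=0$.

Let $p_i=\sum_j\binom{n-i}{j}w_j$ be the total weight of the vectors $y$ that vanish on the first $i$ coordinates. The map from $w$ to $(p_0,\dots,p_n)$ is triangular and invertible. The vectors with $m=0,1,2$ have respective total weights
$$p_i,\qquad i(p_{i-1}-p_i),\qquad\binom i2(p_{i-2}-2p_{i-1}+p_i).$$
At $\varphi=0$, the form $\varphi^{-i}G_i$ therefore equals
$$(-1)^i\,i!\,(4p_i-4p_{i-1}+p_{i-2}).$$

Consider the square linear system $p_0=1$, $p_1=1/2$ and $\varphi^{-i}G_i=0$ for $2\le i\le n$. At $\varphi=0$ its unique solution is $p_i=2^{-i}$, that is, $w_j=2^{-n}$ for all $j$. For small $\varphi>0$ it consequently has a positive solution close to this one. For that solution,
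$$\sum_yw_{|y|}\big(f_\cap+f_\cap^2/f_\cup\big)=b_0+\varphi b_1|x|.$$
The numbers $b_0$ and $b_1$ stay bounded as $\varphi\to0$, because changing one coordinate of $x$ changes $f_\cap$ and $f_\cup$ by at most $\varphi$.

Let the demand be $\sum_yh_{C(y)}$. Set $t_0=u-1-b_0$ and $t_j=u-b_1$ for $j\ge1$, with $u$ large enough to make these times positive. By (8), every set $C(x)$ costs exactly $u$. By (10), every other set costs more than $u$ when $\varphi$ is small. Hence $h$ is an equilibrium, and it is the only one. □

In this equilibrium the passengers behave almost as if each tossed a fair coin for every line other than line 0.

### 5.3 The shortest hyperpath problem

The WFM algorithms generate hyperpaths by solving a shortest hyperpath problem, which takes polynomial time for mean flows.

**Theorem 5.3.1** *Consider an instance of Section 5.1 with rational data, a rational flow $h$ listed by its positive components, and a rational number $u$. It is NP-complete to decide whether $\hat S_C(h)<u$ for some hyperpath $C$.*

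**Proof.** Membership in NP follows from (8). We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). An instance gives $n$ triples on $3q$ elements, with $1\le q\le n$, and asks for $q$ triples that partition the elements.

Let $y^0=0$. For $i=1,\dots,3q$, let $y^i\in\{0,1\}^n$ indicate the triples that contain element $i$. Put $d_0=q$ and $d_i=q+|y^i|-2$, so that $|d_i|\le2n$. Write $d(x,y)$ for the Hamming distance. Then $x$ describes an exact cover if and only if $d(x,y^i)=d_i$ for all $i=0,\dots,3q$.

Set $m=3q+1$ and $\varphi=1/(4mn^3)$. For each $i$, put flow $f(C(y^i))$ on $C(y^i)$, adding the flows when sets coincide. Let the demand be the total flow. Since $f_\cup-f_\cap=\varphi\,d(x,y)$,
$$f_\cap+\frac{f_\cap^2}{f_\cup}=3f_\cap-f_\cup+\varphi^2\frac{d(x,y)^2}{f_\cup}.$$
Let a superscript $i$ refer to the pair $C(x),C(y^i)$. By (8),
$$f(C(x))\big(\hat S_{C(x)}-u\big)=L(x)+\varphi^2\sum_i\frac{d(x,y^i)^2}{f_\cup^{\,i}},$$
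where
$$L(x)=1+(t_0-u)+\varphi\sum_j(t_j-u)x_j+\sum_i\big(3f_\cap^{\,i}-f_\cup^{\,i}\big).$$

Both $L$ and each $d(\cdot,y^i)$ are affine on the cube. By matching coefficients, we can choose the differences $t_j-u$ so that
$$L(x)=\varphi^2\Big[\sum_i\big(d_i^2-2d_i\,d(x,y^i)\big)-\frac12\Big].$$
We then take $u$ large enough to make all running times positive. All these numbers can be computed in polynomial time.

Comparing the coefficients of $x_j$ gives $u-t_j\le3m+4mn\varphi\le4m$ for $j\ge1$. Since $1/(n\varphi)=4mn^2$, (10) shows that no set omitting line 0 costs less than $u$.

For the other sets, $1\le f_\cup^{\,i}\le1+n\varphi$, and so
$$\varphi^{-2}f(C(x))\big(\hat S_{C(x)}-u\big)=\sum_i\big(d(x,y^i)-d_i\big)^2-\frac12-\xi,$$
with $0\le\xi\le mn^3\varphi=1/4$. The sum is a nonnegative integer. The right side is therefore negative exactly when $x$ describes an exact cover. □

## 6 Conclusions

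Under Poisson dispatching and strictly monotone costs, much of the indeterminacy of transit route flows comes from averaging bus loads before costs are applied. When passengers pay for the loads they meet, equilibrium determines line-sequence flows for simple hyperpaths. It determines full itineraries under the conditions of Theorem 3.3.1. In exchange, equilibria can need exponentially many hyperpaths, and exact hyperpath generation is NP-hard.

The uniqueness proofs use rare interruptions of service, so they give no practical bound on the sensitivity of route flows to the data. They also use the fact that a passenger's movement does not depend on the loads, and so they do not cover hard capacities or load-dependent dwell times. These extensions remain open, as does the efficient computation of approximate equilibria.

## Appendix A

Let $Y$ be the supremum of 0 and of the numbers $u>0$ such that, on some hyperpath, a passenger starting at time $-u$ has not arrived by time 0.

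**Proposition A.1** *The variable $Y$ and the duration of a passenger's journey have finite moments of all orders. So do the entries of $\Delta_e$ under $E_e$.*

**Proof.** Let $m=|A|$. For $u>0$, divide $[-2u,0]$ into $6m$ intervals of length $\theta=u/(3m)$. Let $G_u$ be the event that every wait arc is served in the interior of each interval, and that every traversal of an in-vehicle arc beginning in $[-2u,0]$ lasts at most $\theta$. By (A1) and (A2),
$$P(G_u^c)\le\sum_{e=(a,b)}\Big[6m\exp(-f_e\theta)+2uf_e\,F_b\big((\theta,\infty)\big)\Big]=O(u^{-p})$$
for every $p>0$.

For large $u$, $\theta$ exceeds all walking and alighting times. On $G_u$, a passenger who starts in $[-2u,-u]$ then spends at most $2\theta$ on each arc, and so arrives by time $-u/3$. Therefore
$$P(Y>u)\le\sum_{j\ge0}P\big(G_{2^ju}^c\big)=O(u^{-p}).$$

By stationarity, a given journey lasts more than $u$ with probability at most $P(Y\ge u)$. Finally, a bus entering $e$ during $[0,1)$ has $X_{ak}\le Y+1$, and the number of such buses is Poisson. The Cauchy–Schwarz inequality gives the last assertion. □

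**Proposition A.2** *Let $a$ be an arc of segment $e$, and let $\psi\ge0$ be a measurable quantity attached to a bus and invariant under time shifts. Charge a passenger of $k$ who uses $a$ the value of $\psi$ for the bus used. The expected charge is $E_e[\Delta_{ak}\psi]$.*

**Proof.** This is the usual mass-transport argument. For integers $i,j$, consider the charges incurred on buses entering $e$ during $[j,j+1)$. Let $m(i,j)$ be the expectation of their integral over the starting times in $[i,i+1)$. Stationarity gives $m(i,j)=m(0,j-i)$. The expected charge is therefore
$$\sum_jm(0,j)=\sum_im(i,0)=E\sum_{\text{buses entering }e\text{ during }[0,1)}X_{ak}\psi=E_e[\Delta_{ak}\psi].\qquad\square$$

## References

[1] Bouchard, M., Jousselme, A.-L. and Doré, P.-E., "A proof for the positive definiteness of the Jaccard index matrix", *International Journal of Approximate Reasoning* 54, 615–626 (2013).

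[2] Cepeda, M., Cominetti, R. and Florian, M., "A frequency-based assignment model for congested transit networks with strict capacity constraints: characterization and computation of equilibria", *Transportation Research B* 40, 437–459 (2006).

[3] Chriqui, C. and Robillard, P., "Common bus lines", *Transportation Science* 9, 115–121 (1975).

[4] Cominetti, R. and Correa, J., "Common-lines and passenger assignment in congested transit networks", *Transportation Science* 35, 250–267 (2001).

[5] Facchinei, F. and Pang, J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer (2003).

[6] Garey, M.R. and Johnson, D.S., *Computers and Intractability*, Freeman (1979).

[7] Jiang, Y. and Szeto, W.Y., "Reliability-based stochastic transit assignment: formulations and capacity paradox", *Transportation Research B* 93, 181–206 (2016).

[8] Kac, M., "Toeplitz matrices, translation kernels and a related problem in probability theory", *Duke Mathematical Journal* 21, 501–509 (1954).

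[9] Last, G. and Penrose, M., *Lectures on the Poisson Process*, Cambridge University Press (2017).

[10] Marcotte, P. and Wu, J.H., "On the convergence of projection methods: application to the decomposition of affine variational inequalities", *Journal of Optimization Theory and Applications* 85, 347–362 (1995).

[11] Marshall, A.W. and Olkin, I., "A multivariate exponential distribution", *Journal of the American Statistical Association* 62, 30–44 (1967).

[12] Nguyen, S. and Pallottino, S., "Equilibrium traffic assignment for large scale transit networks", *European Journal of Operational Research* 37, 176–186 (1988).

[13] Nguyen, S., Pallottino, S. and Gendreau, M., "Implicit enumeration of hyperpaths in a logit model for transit networks", *Transportation Science* 32, 54–64 (1998).

[14] Osuna, E.E. and Newell, G.F., "Control strategies for an idealized public transportation system", *Transportation Science* 6, 52–72 (1972).

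[15] Rossi, T.F., McNeil, S. and Hendrickson, C., "Entropy model for consistent impact-fee assessment", *Journal of Urban Planning and Development* 115, 51–63 (1989).

[16] Spiess, H. and Florian, M., "Optimal strategies: a new assignment model for transit networks", *Transportation Research B* 23, 83–102 (1989).

[17] Teklu, F., Watling, D. and Connors, R., "A Markov process model for capacity-constrained transit assignment", *Transportation and Traffic Theory 2007*, Elsevier (2007).

[18] Vardi, Y., "Network tomography: estimating source-destination traffic intensities from link data", *Journal of the American Statistical Association* 91, 365–377 (1996).

[19] von Stengel, B., "Efficient computation of behavior strategies", *Games and Economic Behavior* 14, 220–246 (1996).

[20] Watling, D., "A second order stochastic network equilibrium model, I: theoretical foundation", *Transportation Science* 36, 149–166 (2002).

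[21] Wu, J.H., Florian, M. and Marcotte, P., "Transit equilibrium assignment: a model and solution algorithm", *Publication* 721, CRT, Université de Montréal (1991). Journal version: *Transportation Science* 28, 193–203 (1994).
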